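\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[title]{appendix}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,d}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Almost Sure Integral Persistent Excitation in Nondegenerate Conservative Polynomial ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
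\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Semenov and Fradkov. Suppose that a polynomial ODE preserves an absolutely continuous probability measure on a compact invariant set in $\R^n$, and that the determinant of the first $n$ time derivatives of the state is a nonzero polynomial. The theorem says that almost every trajectory in this set sticks to no affine hyperplane, and is therefore integrally exciting. We prove it by a compactness argument on one unit time interval, followed by the maximal ergodic inequality, whose few-line proof is included. Neither the Novikov--Yakovenko theorem nor the Birkhoff--Khinchin theorem is used.
\end{abstract}

\section{Introduction}

The parameters of a dynamical system can be recovered from a trajectory only if that trajectory is rich enough. In identification and adaptive control, richness is expressed by persistent excitation \cite{NA} or by a weaker condition, such as integral persistent excitation (IPE). These conditions concern the solution on an infinite time interval, and the solution depends on the very parameters that are sought. One would therefore like to read excitation off the equations.

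Several criteria of this kind are available. Padoan, Scarciotti and Astolfi \cite{PSA} relate persistent excitation to a rank condition, which can be checked a priori for almost periodic systems. Analyticity has been used to study identifiability from one experiment \cite{BHOT} and excitation of libraries of functions \cite{PCB}. The result that concerns us is due to Semenov and Fradkov \cite[Theorem~4]{SF}. They consider a polynomial flow with an absolutely continuous invariant probability measure on a compact set. Under a determinant condition, they show that almost every trajectory spends a vanishing fraction of its time in shrinking neighborhoods of any hyperplane.

Their proof, which is the only earlier one known to us, follows the individual visits to such a neighborhood. The Birkhoff--Khinchin theorem controls the time spent where the determinant is small. Elsewhere, an induction over derivatives bounds the length of a visit, and the Novikov--Yakovenko theorem \cite{NY} bounds the number of visits. These estimates are combined by sorting time blocks into good and bad ones.

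Our aim is to prove the same theorem without looking at individual visits. Let $g_\eps(x)$ be the total time in $[0,1]$ that the trajectory of $x$ spends near a hyperplane, with the supremum taken over all hyperplanes. If $g_\eps(x)$ does not tend to zero with the width $\eps$, then the trajectory meets some limiting hyperplane at infinitely many times in $[0,1]$. Being analytic, it lies in that hyperplane, so the determinant vanishes at $x$. Hence the space average of $g_\eps$ tends to zero, and the maximal ergodic inequality transfers this to time averages.

From \cite{SF} we keep the observation that the determinant vanishes along a trajectory contained in a hyperplane, the use of unit time blocks, and the idea of averaging a decreasing family of functions whose integrals tend to zero. There, the family consists of indicators of the sets where the determinant is small. The simplification comes from averaging $g_\eps$ instead. The maximal inequality is due to Wiener \cite{W} and to Yosida and Kakutani \cite{YK}, and we reproduce Garsia's proof \cite{G}. No statement of \cite{SF} is assumed.

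Section~\ref{sec:prelim} recalls affine integral excitation and lists the textbook facts we use. Section~\ref{sec:problem} gives the hypotheses and Section~\ref{sec:main} the theorem. Section~\ref{sec:example} treats the Duffing oscillator, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendices~\ref{app:lemmas} and~\ref{app:proof}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Affine Integral Excitation}

For $y\in\R^n$ let $\phi(y)=(y,1)\in\R^{n+1}$, regarded as a column. Thus $u\cdot\phi(y)=a\cdot y+b$ for $u=(a,b)\in\R^n\times\R$.

\begin{definition}[Affine integral excitation, cf.\ \cite{SF}]
A bounded measurable curve $z:[0,\infty)\to\R^n$ is \emph{affinely integrally exciting} if, for some $\alpha>0$ and all sufficiently large $T$,
\begin{equation}\label{eq:ipe}
    \frac1T\int_0^T\phi(z(t))\phi(z(t))^\top\dd t\ge\alpha I_{n+1}
\end{equation}
as quadratic forms.
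\end{definition}

\subsection{Standard Facts}

Besides basic measure theory and continuous dependence on initial conditions, the proof uses three facts.
\begin{enumerate}[label=(F\arabic*)]
    \item Solutions of an ODE with a real-analytic, in particular polynomial, right-hand side are real-analytic in time \cite[Chapter~4]{T}.
    \item A real-analytic function on $\R$ with infinitely many zeros in $[0,1]$ is identically zero.
    \item The zero set of a nonzero polynomial on $\R^n$ is Lebesgue null.
\end{enumerate}

\section{Problem Statement}
\label{sec:problem}

Let $f$ be a polynomial vector field and let $\Phi^t$ be the flow of
\begin{equation}\label{eq:system}
    \dot x=f(x),\qquad x\in\R^n.
\end{equation}
The coefficients of $f$ may depend on unknown parameters, which are fixed throughout. We write $L_fv=(Dv)f$, so that $L_f^{j-1}f(x)$ is the $j$th derivative of $t\mapsto\Phi^tx$ at $t=0$. Put
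\[
    M(x)=\bigl[f(x)\mid L_ff(x)\mid\dots\mid L_f^{n-1}f(x)\bigr],
    \qquad Q(x)=\det M(x).
\]

\begin{assumption}[Conditions]\label{ass:main}
We are given a compact set $K\subset\R^n$ and a Borel probability measure $\mu$ on $K$ such that:
\begin{enumerate}[label=(A\arabic*)]
    \item solutions starting in $K$ stay in $K$ for all $t\in\R$;
    \item $\mu$ is invariant under the flow and absolutely continuous with respect to Lebesgue measure;
    \item $Q$ is not the zero polynomial.
\end{enumerate}
\end{assumption}

These conditions follow from \cite[Assumption~2]{SF}, which also imposes two-sided bounds on the density of $\mu$. The problem is to estimate the time spent in the sets
\[
    U_\eps(H)=\{y\in K:\dist(y,H)<\eps\},
\]
where $H$ is an affine hyperplane. The exceptional null set of initial conditions must not depend on $H$.

\section{Main Result}
\label{sec:main}

We treat all hyperplanes at once. Let $\lambda$ be Lebesgue measure on the time axis, and for $x\in K$ define the \emph{occupation time}
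\begin{equation}\label{eq:tau}
    \tau_\eps(x,T)=\sup_{u\in\R^{n+1},\ \|u\|=1}
    \lambda\bigl\{t\in[0,T]:|u\cdot\phi(\Phi^tx)|<\eps\bigr\}.
\end{equation}
It takes values in $[0,T]$ and is nondecreasing in both $\eps$ and $T$.

\begin{theorem}[Absence of sticking to hyperplanes]\label{thm:main}
Under Assumption~\ref{ass:main} there is an invariant Borel set $X_0\subset K$ with $\mu(X_0)=1$ such that
\begin{equation}\label{eq:uniform}
    \lim_{\eps\to0}\limsup_{T\to\infty}\frac{\tau_\eps(x,T)}{T}=0
    \qquad\text{for all }x\in X_0.
\end{equation}
In particular, for all $x\in X_0$ and all affine hyperplanes $H\subset\R^n$,
\begin{equation}\label{eq:nonsticking}
    \lim_{\eps\to0}\limsup_{T\to\infty}
    \frac1T\int_0^T\mathbf 1_{U_\eps(H)}(\Phi^tx)\dd t=0.
\end{equation}
\end{theorem}

Statement \eqref{eq:nonsticking} is the conclusion of \cite[Theorem~4]{SF}. We prove the theorem in Appendix~\ref{app:proof}. Excitation \cite[Corollary~5]{SF} follows from \eqref{eq:uniform} by the usual small-ball bound for a Gram matrix (compare \cite{KoM}).

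\begin{corollary}[Affine IPE]\label{cor:ipe}
Under Assumption~\ref{ass:main}, the trajectory of each $x\in X_0$ is affinely integrally exciting.
\end{corollary}

\begin{proof}
By \eqref{eq:uniform} there is $\eps>0$ with $\tau_\eps(x,T)\le T/2$ for all large $T$. For these $T$ and every unit vector $u$, we have $|u\cdot\phi(\Phi^tx)|^2\ge\eps^2$ on at least half of $[0,T]$. This gives \eqref{eq:ipe} with $\alpha=\eps^2/2$.
\end{proof}

\section{Illustrative Example}
\label{sec:example}

A system for which everything can be checked by hand is the double-well Duffing oscillator
\begin{equation}\label{eq:duffing}
    \dot q=p,\qquad \dot p=\xi_1q-\xi_2q^3,\qquad \xi_1,\xi_2>0.
\end{equation}
Its flow preserves area and the energy $W=p^2/2-\xi_1q^2/2+\xi_2q^4/4$.

\subsection{Application of the Main Theorem to the Duffing Oscillator}

The set $K=\{W\le1\}$ is compact and has nonempty interior, so (A1) and (A2) hold with $\mu$ equal to normalized area. Condition (A3) holds because
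\[
    Q(q,p)=(\xi_1-3\xi_2q^2)p^2-(\xi_1q-\xi_2q^3)^2,
    \qquad Q(0,1)=\xi_1\ne0.
\]
Thus, for all $\xi_1,\xi_2>0$, almost every trajectory in $K$ is affinely integrally exciting.

The example also shows why the proof needs an averaging step. The homoclinic solution
\[
    q(t)=\frac{\sqrt{2\xi_1/\xi_2}}{\cosh(\sqrt{\xi_1}\,t)},\qquad p(t)=\dot q(t),
\]
lies in $K$ and starts at a point where $Q=-2\xi_1^3/\xi_2\ne0$. It converges to the origin, so \eqref{eq:nonsticking} fails for every line through the origin. Hence the condition $Q(x)\ne0$ alone does not give the conclusion at $x$.

\section{Conclusion}
\label{sec:conclusion}

Under Assumption~\ref{ass:main}, absence of sticking follows from the maximal inequality applied to the occupation time of a unit interval. No estimate of derivatives, exit times or numbers of intersections is required. Like the original theorem, the result is qualitative: it gives no rate in \eqref{eq:uniform}, and the excitation constant depends on the initial condition. A Lean formalization of the original proof is reported in \cite{SF}; the present proof has not been formalized.

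\begin{appendices}

\section{Technical Lemmas for the Main Theorem}
\label{app:lemmas}

Assumption~\ref{ass:main} is in force in both appendices. The first lemma is a qualitative form of the known sublevel estimates for nondegenerate curves (see \cite[Section~3]{KlM}). Since no rate is needed, compactness suffices.

\begin{lemma}[One unit of time]\label{lem:unit}
If $x\in K$ and $Q(x)\ne0$, then $\tau_\eps(x,1)\to0$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Otherwise there are $\gamma>0$, numbers $\eps_k\to0$ and unit vectors $u_k$ for which the sets
\[
    E_k=\{t\in[0,1]:|u_k\cdot\phi(\Phi^tx)|<\eps_k\}
\]
have measure at least $\gamma$. After taking a subsequence, $u_k$ converges to a unit vector $(a,b)$. The function $h(t)=a\cdot\Phi^tx+b$ vanishes on $\bigcap_m\bigcup_{k\ge m}E_k$, a subset of $[0,1]$ of measure at least $\gamma$. By (F1) and (F2), $h\equiv0$. Therefore
\[
    a^\top M(x)=\bigl(h'(0),\dots,h^{(n)}(0)\bigr)=0.
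\]
Since $Q(x)\ne0$, we get $a=0$ and then $b=h(0)=0$, a contradiction.
\end{proof}

\begin{lemma}[Maximal ergodic inequality \cite{W,YK}]\label{lem:max}
Let $g\ge0$ be a bounded Borel function on $K$, and let $S_Ng=\sum_{j=0}^{N-1}g\circ\Phi^j$. For every $\gamma>0$,
\[
    \gamma\,\mu\Bigl\{\sup_{N\ge1}\frac{S_Ng}{N}>\gamma\Bigr\}\le\int_K g\dd\mu.
\]
\end{lemma}

\begin{proof}[Proof (Garsia \cite{G})]
Put $F_m=\max_{0\le N\le m}(S_Ng-N\gamma)$, where $S_0g=0$. Then $F_m\ge0$ and
\[
    F_m\le g-\gamma\mathbf 1_{\{F_m>0\}}+F_m\circ\Phi^1.
\]
Indeed, this is clear where $F_m=0$. Elsewhere the maximum is attained at some $N\ge1$, and $S_Ng=g+(S_{N-1}g)\circ\Phi^1$. Integrating and using the invariance of $\mu$ gives $\gamma\mu\{F_m>0\}\le\int_Kg\dd\mu$. As $m\to\infty$, the sets $\{F_m>0\}$ increase to the set in the statement.
\end{proof}

\section{Proof of the Main Theorem}
\label{app:proof}

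\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $x\in K$ let $\sigma(x)$ be the left-hand side of \eqref{eq:uniform}, and set $X_0=\{\sigma=0\}$. By monotonicity of $\tau$, the limit in $\eps$ exists, and $\sigma$ may be computed along integers $T=N$ and along $\eps=1/k$.

\medskip\noindent
\textbf{Step 1: $X_0$ is Borel and invariant.}
For fixed $u$ and $t$, the strict inequality in \eqref{eq:tau} defines an open set of points $x\in K$. By Fatou's lemma, $\tau_\eps(\cdot,T)$ is thus a supremum of lower semicontinuous functions, and so is lower semicontinuous. Hence $\tau_\eps(\cdot,T)$ and $\sigma$ are Borel. Replacing $x$ by $\Phi^sx$ shifts the time interval by $s$, which changes $\tau_\eps(x,T)$ by at most $|s|$. So $\sigma\circ\Phi^s=\sigma$ for all $s\in\R$.

\medskip\noindent
\textbf{Step 2: $X_0$ has full measure.}
Let $g_\eps=\tau_\eps(\cdot,1)$. Cutting $[0,N]$ into unit intervals gives $\tau_\eps(\cdot,N)\le S_Ng_\eps$, so $\sigma\le\sup_{N\ge1}S_Ng_\eps/N$ for every $\eps>0$. By Lemma~\ref{lem:max},
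\[
    \gamma\,\mu\{\sigma>\gamma\}\le\int_Kg_\eps\dd\mu
    \qquad\text{for all }\gamma,\eps>0.
\]
By (A2), (A3) and (F3), $Q\ne0$ holds $\mu$-almost everywhere. Since $0\le g_\eps\le1$, Lemma~\ref{lem:unit} and dominated convergence show that the right-hand side tends to zero as $\eps\to0$. Thus $\mu\{\sigma>\gamma\}=0$ for every $\gamma>0$, that is, $\mu(X_0)=1$.

\medskip\noindent
\textbf{Step 3: hyperplanes.}
Write $H=\{y:a\cdot y+b=0\}$ with $\|a\|^2+b^2=1$. Then $|a\cdot y+b|=\|a\|\dist(y,H)\le\dist(y,H)$. The integral in \eqref{eq:nonsticking} is therefore at most $\tau_\eps(x,T)$, and \eqref{eq:nonsticking} follows from \eqref{eq:uniform}.
\end{proof}

\end{appendices}

\end{document}
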